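# Minimax K-sample testing of a common contamination source

Claude

*Autonomous unpublished manuscript*

**Abstract**

We observe $k$ samples, each drawn from a mixture of a known background and an unknown contaminant with an unknown weight, and we test whether the contaminants coincide. The existing test is justified for fixed $k$, large samples and fixed alternatives, under linear independence conditions. We determine the minimax separation rates of this problem. Our tests keep their level for every $k$ and all sample sizes $n_i\ge2$, with no condition on the backgrounds, weights or contaminants. With $n$ observations per sample, the first test detects a root mean square misfit of order $n^{-1/2}k^{-1/4}$, the fitted weights being unconstrained. This is optimal for every family of backgrounds. The second test detects an exact distance to the null hypothesis of order $n^{-1/2}(n\wedge\log k)^{-3/2}$, which is optimal for overlapping backgrounds. The proofs rest on a Gaussian identity that reduces the infinite-dimensional problem to a planar one. We also give a clustering rule that recovers the true groups exactly.

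**Keywords:** Admixture, Clustering, Incidental Parameters, Minimax Testing, Semiparametric Mixture.

## 1 Introduction

In a contamination model, the cumulative distribution function (cdf) of the observations is
$$L=(1-p)G+pF, \tag{1}$$
where the background $G$ is known, while the weight $p\in(0,1)$ and the contaminant $F$ are not. The model is used in multiple testing, astronomy and mortality studies, see Bordes et al. (2006), Patra and Sen (2016) and Milhaud et al. (2024a).

We are given $K\ge2$ independent samples. The $i$th one consists of $n_i\ge2$ independent variables $X^{(i)}_1,\dots,X^{(i)}_{n_i}$ with cdf
$$L_i=(1-p_i)G_i+p_iF_i. \tag{2}$$
Grouping the populations by contaminant leads to testing, for $k\ge2$ of them,
$$H_0:\ F_1=\dots=F_k\qquad\text{against}\qquad H_1:\ F_i\ne F_j\ \text{for some } i,j. \tag{3}$$

The case $k=2$ was treated by Milhaud et al. (2022) under symmetry, and by Milhaud et al. (2024a) without shape constraints. Our starting point is the $k$-sample test of Milhaud et al. (2024b). Their Theorems 5–7 give its limiting null law and its consistency against fixed alternatives. They require $k$ fixed, all $n_i$ tending to infinity proportionally, and linear independence of the components of each pair of populations. To our knowledge these remain the strongest results on (3). The later paper of Lopez et al. (2026) applies the same principle to a different question, independence within one bivariate sample.

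More is known in neighbouring models. For directly observed populations, Zhan and Hart (2014) compare many small samples, Kim (2021) obtains minimax rates against sparse alternatives, and Kania et al. (2025) analyse debiased homogeneity tests for binomial data. Autin and Pouet (2009) compare the components of two mixtures with known weights. Aliakbarpour et al. (2019) test whether a discrete law is a mixture of two laws that are known or can be sampled. Problem (3) differs in that it has $k$ incidental weights, in the sense of Neyman and Scott (1948), together with a common infinite-dimensional parameter which need not be identifiable.

We make two main contributions.

i) We give a test with finite-sample level whose separation rate is $n^{-1/2}k^{-1/4}$ when $n_i=n$, and we prove a matching lower bound for every choice of the $G_i$ (Theorems 3 and 4). The backgrounds may coincide, the weights may be arbitrarily small, and $k$ may be arbitrarily large compared with $n$. The earlier test misses this rate by a power of $n$, already for $k=3$ (Corollary 5).

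ii) The first result measures separation with unconstrained fitted weights. We also find the minimax rate for the exact distance to $H_0$, including its logarithmic factor (Theorem 6).

Section 2 defines the two distances and states the uniform inequality behind our results. Sections 3 and 4 present the tests, and Section 5 deals with clustering. All proofs are in the Appendix.

## 2 Mathematical background

Fix a probability measure $H$ on $\mathbb R$. Let $\mathcal H=L^2(H)$, with norm $\|\cdot\|$, and let $\mathcal F\subset\mathcal H$ be the set of all cdfs. We write $\widehat L_i$ for the empirical cdf of sample $i$. The letter $C$ denotes universal constants.

Milhaud et al. (2024b) set $n=\min_i n_i$ and use the pairwise statistics
$$T_{i,j}=n\min_{a,b}\Big\|\frac{\widehat L_i-(1-a)G_i}{a}-\frac{\widehat L_j-(1-b)G_j}{b}\Big\|^2.$$
Here $a,b$ range over a compact subinterval of $(0,\infty)$ that contains the true weights and extends beyond $1$. Let $U_r$ be the sum of the first $r$ of these statistics in lexicographic order. Their test statistic is $\widetilde U_n=U_{S(n)}$, where $S(n)$ is the first maximizer of $U_r-rn^\varepsilon$ and $0<\varepsilon<1$. Their condition (A2) asks that $G_i,G_j,F_i,F_j$ be linearly independent whenever $F_i\neq F_j$. We read this condition in $\mathcal H$, which makes no difference when $H$ has full support.

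We fit one contaminant to all the samples at once. For $x\in\mathcal H$, put $u(x)=x/\|x\|$, with $u(0)=0$, and let $\Pi_x=I-u(x)\otimes u(x)$ be the orthogonal projector onto $x^\perp$. Write $u_i(F)=u(F-G_i)$ and $\Pi_i(F)=\Pi_{F-G_i}$. Define
$$\begin{aligned}
q_i(F)&=n_i\min_{p\in\mathbb R}\|L_i-(1-p)G_i-pF\|^2=n_i\|\Pi_i(F)(L_i-G_i)\|^2,\\
q_i^*(F)&=n_i\min_{p\in[0,1]}\|L_i-(1-p)G_i-pF\|^2,
\end{aligned}\tag{4}$$
and
$$\Delta^2=\inf_{F\in\mathcal F}\sum_{i=1}^kq_i(F),\qquad \Delta_*^2=\inf_{F\in\mathcal F}\sum_{i=1}^kq_i^*(F). \tag{5}$$
Thus $\Delta_*$ is the distance from $(L_1,\dots,L_k)$ to the set of null laws in the norm $(\sum_i n_i\|\cdot\|^2)^{1/2}$, and $\Delta\le\Delta_*$. Both quantities depend on the unknown parameters only through the $L_i$, so they make sense without identifiability. The next lemma relates them to the contaminants.

**Lemma 1.** *Let $i\ne j$, and let $P$ be an orthogonal projector with $PG_i=PG_j$. Let $\lambda_{ij}(P)$ be the smallest eigenvalue of the Gram matrix of the two vectors $x_l=\sqrt{n_l}\,p_lP(F_l-G_l)$, $l\in\{i,j\}$. Then $q_i(F)+q_j(F)\ge\lambda_{ij}(P)$ for every $F$.*

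We abbreviate $\lambda_{ij}=\lambda_{ij}(\Pi_{G_i-G_j})$. Our main tool is the following inequality.

**Proposition 2.** *Let $d_1,\dots,d_k\in\mathcal H$. Let $(\xi_i,A_i)$, $i\le k$, be independent pairs, where $\xi_i$ is a bounded random vector of $\mathcal H$ and $A_i$ is a random symmetric finite-rank operator with bounded trace norm. Assume that $\mathbb E\xi_i=0$ and $\mathbb E\operatorname{tr}(\Pi_xA_i)=0$ for all $x$. Then*
$$Z=\sup_{F\in\mathcal F}\Big(-\sum_{i=1}^k\Big\{2\langle\Pi_i(F)d_i,\xi_i\rangle+\operatorname{tr}(\Pi_i(F)A_i)+\tfrac12\|\Pi_i(F)d_i\|^2\Big\}\Big)_+$$
*satisfies*
$$\mathbb EZ\le C\Big(\sum_{i=1}^k\mathbb E\big[\|\xi_i\|^4+(\operatorname{tr}A_i)^2+\|A_i\|_{HS}^2\big]\Big)^{1/2}.$$

The bound involves neither the $d_i$, which can be of order $\sqrt{n_i}$ in our application, nor the points $G_i$ at which the maps $\Pi_i$ are singular. The use of a quadratic offset follows Liang et al. (2015). Averaging over random projections is a familiar device for building test statistics, see Kim et al. (2020), and here it serves to bound a supremum. For dimension-free uniform consistency of averages of the vectors $u(x-X_i)$, see Gnettner et al. (2026).

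## 3 The k-sample test

### 3.1 Main results

Substituting $\widehat L_i$ for $L_i$ in (4) creates a total bias that can be of order $k$. We avoid it by using U-statistics. Put $Y_{ia}=\mathbb I\{X_a^{(i)}\le\cdot\}-G_i$ and
$$\widehat Q(F)=\sum_{i=1}^k\frac1{n_i-1}\sum_{a\ne b}\langle Y_{ia},\Pi_i(F)Y_{ib}\rangle,\qquad W=\inf_{F\in\mathcal F}\widehat Q(F). \tag{6}$$
For $\alpha\in(0,1)$, the test rejects $H_0$ when
$$W\ge\tfrac12\sqrt{k/\alpha}. \tag{7}$$

**Theorem 3.** *Let $k\ge2$, the sizes $n_i\ge2$, the measure $H$ and all the parameters in (2) be arbitrary.*

*i) Under $H_0$, the test (7) rejects with probability at most $\alpha$.*

*ii) If $\Delta^2\ge2\sqrt{k/\alpha}$, it rejects with probability at least $1-C\sqrt k/\Delta^2$.*

The lower bound needs only that $\mathcal H$ is not too small.

**(S)** The support of $H$ contains at least four points.

**Theorem 4.** *Assume **(S)**, and let $\alpha,\beta>0$ with $\alpha+\beta<1$. There is $c=c(\alpha,\beta,H)>0$ with the following property. For every $k\ge2$, all $n_i\ge2$ and all $G_1,\dots,G_k$, every test of level $\alpha$ has power less than $1-\beta$ at some alternative (2) with $\Delta^2\ge c\sqrt k$.*

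The critical size of $\Delta^2$ is therefore $\sqrt k$. When $n_i=n$, the critical root mean square misfit $\Delta/\sqrt{nk}$ is of order $n^{-1/2}k^{-1/4}$.

### 3.2 Alternatives

Part i) below recovers, with a rate, the consistency obtained in Theorem 7 of Milhaud et al. (2024b), and it needs (A2) for only one pair. Parts ii) and iii) lie outside the scope of that theorem.

**Corollary 5.** *Fix $\alpha\in(0,1)$.*

*i) Fix $k$ and the parameters in (2). If $G_i,G_j,F_i,F_j$ are linearly independent for one pair $(i,j)$, the type II error of (7) is $O(1/\min(n_i,n_j))$.*

*ii) Let $k\to\infty$, with arbitrary sample sizes such as $n_i=2$. If there are $s_k$ disjoint pairs with $\lambda_{ij}$ bounded away from zero, and $s_k/\sqrt k\to\infty$, the power of (7) tends to one.*

*iii) Let $k=3$ and $n_i=n\to\infty$. Fix the weights and linearly independent cdfs $G_1,G_2,G_3,F,F'$. Take $F_1=F_2=F$ and $F_3=(1-t_n)F+t_nF'$, where*
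$$n^{-1/2}\ll t_n\ll n^{-(1-\varepsilon)/2}.$$
*Then the power of (7) tends to one, whereas $\mathbb P(\widetilde U_n=T_{1,2})\to1$.*

In case iii), the test with penalty $n^\varepsilon$ asymptotically reduces to a test of the true hypothesis $F_1=F_2$. Its limiting power is thus no larger than its level.

## 4 Separation from the exact null hypothesis

The distance $\Delta$ does not see alternatives that can be fitted with weights outside $[0,1]$. Detecting these is harder, and the critical size of $\Delta_*^2$ turns out to be
$$R=\sum_{i=1}^k\big(n_i\wedge\log(ek)\big)^{-3}.$$

We add to $\widehat Q$ two terms that detect whether $L_i$ lies beyond an endpoint of the segment $[G_i,F]$. One of them is an unbiased estimator of a polynomial, a technique of Lepski et al. (1999) and Cai and Low (2011). Let $\mathsf T_m$ be the Chebyshev polynomial of degree $m\ge1$. Its leading coefficient is $2^{m-1}$ and its roots lie in $[-1,1]$, so
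$$P_m(\theta):=\mathsf T_m(1-\theta/2)^2=\frac14\prod_{l=1}^{2m}(\theta-a_{m,l}),\qquad a_{m,l}\in[0,4]. \tag{8}$$

Let $m_i=\lfloor\min(n_i/4,c_0\log k)\rfloor$, where $c_0>0$ is a universal constant fixed in the proof. If $m_i=0$, put $w_i=0$ and $\Psi_i=0$. Otherwise put $w_i=m_i^{-3}$ and $b_i=\lfloor n_i/(4m_i)\rfloor$, and take disjoint blocks from sample $i$: one of size $2m_ib_i$, with empirical cdf $\widehat L_{i,0}$, and $2m_i$ of size $b_i$, with empirical cdfs $\widehat L_{i,1},\dots,\widehat L_{i,2m_i}$. With $\chi(t)=\min\{1,(3-t)_+\}$, let $\Psi_i(F)$ be the sum of
$$\frac14\,\chi\big(\sqrt{b_i}\,\|\widehat L_{i,0}-J\|\big)\prod_{l=1}^{2m_i}\big(\sqrt{b_i}\,\langle\widehat L_{i,l}-J,v\rangle-a_{m_i,l}\big) \tag{9}$$
over the two choices $(J,v)=(G_i,u_i(F))$ and $(J,v)=(F,-u_i(F))$. Finally, put $\widehat\delta_i(F)=\sqrt{n_i}\operatorname{dist}(\widehat L_i,[G_i,F])$ and
$$W_*=\inf_{F\in\mathcal F}\Big\{\widehat Q(F)+\sum_{i}\big(\widehat\delta_i(F)-\tfrac12\sqrt{m_i}\big)_+^2+\sum_iw_i\Psi_i(F)\Big\}. \tag{10}$$

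For the lower bound only, we ask that the backgrounds overlap.

**(O)** There are a cdf $F_0$ and $\eta\in(0,1)$ such that, for every $i$, $G_i\ge\eta F_0$ as measures and $\|G_i-F_0\|\ge\eta$.

For example, let $H$ have full support and let the $G_i$ be normal, with parameters in a fixed compact subset of $\mathbb R\times(0,\infty)$. Then **(O)** holds with $F_0$ uniform on $[0,1]$ and $\eta$ independent of $k$.

**Theorem 6.** *There are universal constants $c_0,C_1,C$ such that the following holds for all $k\ge2$ and $n_i\ge2$.*

*i) For arbitrary $H$ and $G_i$, the test that rejects when $W_*\ge C_1R/\alpha$ has level $\alpha$. If $\Delta_*^2\ge80C_1R/\alpha$, its power is at least $1-CR/\Delta_*^2$.*

*ii) Assume **(S)** and **(O)**, and let $\alpha,\beta>0$ with $\alpha+\beta<1$. There is $c=c(\alpha,\beta,H,\eta)>0$ such that every test of level $\alpha$ has power less than $1-\beta$ at some alternative (2) with $\Delta_*^2\ge cR$.*

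When $n_i=n$, the minimax rate for $\Delta_*/\sqrt{nk}$ is therefore $n^{-1/2}(n\wedge\log(ek))^{-3/2}$. Part ii) adapts the moment-matching priors of Juditsky and Nemirovski (2002) and Blanchard et al. (2018). The latter obtained the exponent $3/2$ in a lower bound for testing whether a Gaussian mean lies in an orthant. Here the constraints depend on the unknown $F$, so both bounds require estimates that are uniform in $F$.

Both tests are conservative, and we have not optimized their constants. The minimizations in (6) and (10) are nonconvex, and we make no claim about their computational cost.

## 5 Clustering strategy

We return to the $K$ populations, partitioned into $N$ true clusters by equality of the $F_i$. Proposition 9 of Milhaud et al. (2024b) shows that their algorithm asymptotically finds at least $N$ groups, but it allows true clusters to be split. With the distance $\Delta_*$, a standard thresholding argument gives exact recovery.

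Let $\Delta_*(i,j)$ be the distance (5) for the pair $(i,j)$, and let $\widehat\Delta_*(i,j)$ be its value at $(\widehat L_i,\widehat L_j)$. Put $\tau^2=\log(\sqrt2K/\alpha)$. Join $i$ and $j$ when $\widehat\Delta_*(i,j)\le\sqrt2\,\tau$, and return the connected components.

**Proposition 7.** *With probability at least $1-\alpha$, no true cluster is split. On the same event, the output is the true partition provided that $\Delta_*^2(i,j)>8\tau^2$ whenever $F_i\ne F_j$.*

By Lemma 1, this condition eventually holds for a fixed model satisfying (A2), with $\alpha=1/n$ and $n\to\infty$. Both $N$ and the partition are then estimated consistently.

## Appendix

Every process indexed by $F$ below is continuous away from $\{G_1,\dots,G_k\}$. Suprema can therefore be taken over a fixed countable set. By monotone convergence, it suffices to bound their expectations over finite sets. The symbols $\epsilon_i$ and $\epsilon_{il}$ denote independent Rademacher signs.

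### A.1 Preliminary results

If $\widehat L$ is the empirical cdf of $n$ observations from $L$ and $\xi=\sqrt n(\widehat L-L)$, then
$$\mathbb E\|\xi\|^2\le\tfrac14,\qquad \mathbb Ee^{\|\xi\|^2}\le\sqrt2. \tag{11}$$
The first bound follows from $L(1-L)\le1/4$. For the second, Hoeffding's lemma gives $\mathbb Ee^{t\xi(x)}\le e^{t^2/8}$. With $g$ an independent standard normal variable,
$$\mathbb Ee^{\xi(x)^2}=\mathbb Ee^{\sqrt2g\xi(x)}\le\mathbb Ee^{g^2/4}=\sqrt2,$$
and Jensen's inequality with respect to $H$ gives (11).

A *face* of a finite family of lines in $\mathbb R^2$ is a maximal set of points having the same position (on one side, on the line, or on the other side) relative to each line. A family of $M$ lines has at most $\binom M2$ vertices, $M^2$ edges and $1+M+\binom M2$ cells, hence at most $2M^2+1$ faces.

**Lemma 8.** *Let $\psi_i:\mathbb R^2\to[-\Lambda_i,\Lambda_i]$, $i\le k$. Suppose that each set $\{\psi_i>t\}$ is a union of faces of a family of at most two lines, which may depend on $(i,t)$. Then*
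$$\mathbb E\sup_{f\in\mathbb R^2}\Big|\sum_i\epsilon_i\psi_i(f)\Big|\le C\Big(\sum_i\Lambda_i^2\Big)^{1/2}.$$

*Proof.* Suppose that the subgraphs of the functions $i\mapsto\psi_i(f)$ shatter $r$ points $(i,t)$. Counting the faces of $2r$ lines gives $2^r\le8r^2+1$, so $r\le9$. The class is thus VC-subgraph with bounded index and envelope $\Lambda=(\Lambda_i)$. By Theorem 2.6.7 of van der Vaart and Wellner (1996), its Euclidean covering number at radius $s|\Lambda|$ is at most $(C/s)^C$ for $0<s<1$. Dudley's entropy bound (their Corollary 2.2.8) gives the claim. ∎

Call a function of $F$ *elementary* if it has one of the forms
$$\tfrac2\pi\arcsin\langle u(a+sF),u(a'+s'F)\rangle,\qquad \tfrac2\pi\arctan\|a+sF\|,$$
with $a,a'\in\mathcal H$ and $s,s'\in\mathbb R$.

**Lemma 9.** *For elementary functions $t_i$ and real numbers $\Lambda_i$,*
$$\mathbb E\sup_F\Big|\sum_i\epsilon_i\Lambda_it_i(F)\Big|\le C\Big(\sum_i\Lambda_i^2\Big)^{1/2}.$$

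*Proof.* Restrict $F$ to a finite set. Let $\gamma$ be a standard Gaussian linear form on the span of the vectors involved, and let $g$ be an independent standard normal variable. Sheppard's formula and the Cauchy law of a ratio of normal variables give
$$\tfrac2\pi\arcsin\langle u(x),u(y)\rangle=\mathbb E[\operatorname{sgn}(\gamma x)\operatorname{sgn}(\gamma y)],\qquad\tfrac2\pi\arctan\|x\|=\mathbb P(|\gamma x|>|g|).$$
These identities also hold for zero vectors, with $\operatorname{sgn}0=0$. Hence $t_i(F)=\mathbb E_{\gamma,g}h_i(\gamma F)$, where $h_i$ depends on $(\gamma,g)$ and is a step function bounded by $1$ with at most two breakpoints. Move this expectation outside the supremum and apply Lemma 8 with vertical lines. ∎

For the lower bounds we use the usual comparison of two priors (Ingster and Suslina, 2003). Put $\delta=(1-\alpha-\beta)/3$. Suppose that one prior is supported on $H_0$, that another gives mass at least $1-\delta$ to a set $\mathcal A$, and that the resulting laws of the data are within $\delta$ in total variation. Then every test of level $\alpha$ has power less than $1-\beta$ somewhere on $\mathcal A$. Otherwise we would have $1-\beta-\delta\le\alpha+\delta$, which is false.

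### A.2 Proof of Lemma 1

Let $y=P(F-G_i)=P(F-G_j)$. Applying $P$ inside the minimum in (4) gives $q_l(F)\ge\|x_l\|^2-\langle x_l,u(y)\rangle^2$ for $l\in\{i,j\}$. The sum of the $\|x_l\|^2$ is the trace of the Gram matrix. The sum of the $\langle x_l,u(y)\rangle^2$ is at most its largest eigenvalue. ∎

### A.3 Proof of Proposition 2

*Symmetrization.* Let $(\xi_i',A_i')$ be independent copies, and put $\zeta_i=\xi_i'-\xi_i$ and $B_i=A_i'-A_i$. By Jensen's inequality and the symmetry of $(\zeta_i,B_i)$, we have $\mathbb EZ\le\mathbb E\sup_FS(F)_+$, where
$$S(F)=\sum_i\Big\{2\epsilon_i\langle d_i,\Pi_i(F)\zeta_i\rangle+\epsilon_i\operatorname{tr}(\Pi_i(F)B_i)-\tfrac12\langle d_i,\Pi_i(F)d_i\rangle\Big\}.$$
Condition on the $(\zeta_i,B_i)$ and restrict $F$ to a finite set. All the vectors involved, and the ranges of the $B_i$, then lie in a finite-dimensional space $\mathcal H_0$.

*Reduction to the plane.* Let $\Gamma:\mathcal H_0\to\mathbb R^2$ have independent standard normal entries in an orthonormal basis. For $y\in\mathbb R^2\setminus\{0\}$, let $\pi_y$ be the orthogonal projector onto $y^\perp$, and put $\pi_0=I/2$. Then
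$$\langle a,\Pi_xb\rangle=\mathbb E_\Gamma\langle\Gamma a,\pi_{\Gamma x}\Gamma b\rangle\qquad(a,b,x\in\mathcal H_0). \tag{12}$$
This is clear for $x=0$. For $x\ne0$, almost surely $\pi_{\Gamma x}=\nu\nu^\top$ with $\nu$ a unit vector determined by $\Gamma x$, and $\nu^\top\Gamma=\nu^\top\Gamma\Pi_x$. The matrix $\Gamma\Pi_x$ is independent of $\Gamma x$. Given $\Gamma x$, the form $\nu^\top\Gamma\Pi_x$ is therefore standard Gaussian on $x^\perp$, which proves (12).

For $f\in\mathbb R^2$, write $\pi_i=\pi_{f-\Gamma G_i}$ and
$$\phi_i(f)=2\langle\Gamma d_i,\pi_i\Gamma\zeta_i\rangle,\qquad\psi_i(f)=\operatorname{tr}(\pi_i\Gamma B_i\Gamma^\top),\qquad\rho_i(f)=\langle\Gamma d_i,\pi_i\Gamma d_i\rangle.$$
By (12),
$$S(F)=\mathbb E_\Gamma\sum_i\big(\epsilon_i\phi_i+\epsilon_i\psi_i-\tfrac12\rho_i\big)(\Gamma F).$$

*Truncation.* Put $\Lambda_i=8|\Gamma\zeta_i|^2$, and let $\bar\phi_i$ be $\phi_i$ truncated to $[-\Lambda_i,\Lambda_i]$. The Cauchy–Schwarz inequality gives $\phi_i^2\le\Lambda_i\rho_i/2$. Thus $|\phi_i|>\Lambda_i$ implies $|\phi_i|\le\rho_i/2$, and so $|\phi_i-\bar\phi_i|\le\rho_i/2$ everywhere. Consequently
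$$\sup_FS(F)_+\le\mathbb E_\Gamma\Big[\sup_f\Big|\sum_i\epsilon_i\bar\phi_i(f)\Big|+\sup_f\Big|\sum_i\epsilon_i\psi_i(f)\Big|\Big].$$

*Level sets.* Both $\phi_i$ and $\psi_i$ have the form $\operatorname{tr}(\pi_yM)$, where $y=f-\Gamma G_i$ and $M$ is a $2\times2$ matrix. For $y\ne0$,
$$\operatorname{tr}(\pi_yM)>t\iff(\operatorname{tr}M-t)|y|^2-\langle y,My\rangle>0.$$
A nonzero binary quadratic form vanishes on at most two lines through the origin. The level sets are therefore unions of faces of two distinct lines through $\Gamma G_i$, the point $\Gamma G_i$ being itself a face. Truncation preserves this property.

We apply Lemma 8 with the bounds $|\bar\phi_i|\le\Lambda_i$ and $|\psi_i|\le\|\Gamma B_i\Gamma^\top\|_{HS}$. The Gaussian moments are
$$\mathbb E_\Gamma\Lambda_i^2=512\|\zeta_i\|^4,\qquad\mathbb E_\Gamma\|\Gamma B_i\Gamma^\top\|_{HS}^2=2(\operatorname{tr}B_i)^2+6\|B_i\|_{HS}^2.$$
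Integrating over $\Gamma$ and the $(\zeta_i,B_i)$, with Jensen's inequality, completes the proof. ∎

### A.4 Proof of Theorem 3

Put $e_{ia}=\mathbb I\{X_a^{(i)}\le\cdot\}-L_i$ and
$$d_i=\sqrt{n_i}(L_i-G_i),\qquad\xi_i=\sqrt{n_i}(\widehat L_i-L_i),\qquad A_i=\frac1{n_i-1}\sum_{a\ne b}e_{ia}\otimes e_{ib}.$$
Expanding (6) gives
$$\widehat Q(F)=\sum_i\big\{q_i(F)+2\langle\Pi_i(F)d_i,\xi_i\rangle+\operatorname{tr}(\Pi_i(F)A_i)\big\}.$$
Terms of $A_i$ that belong to different unordered pairs $\{a,b\}$ are centred and uncorrelated, and $\mathbb E\|e_{ia}\|^2\le1/4$. Hence, for every $x$, including $x=0$,
$$\mathbb E[\operatorname{tr}(\Pi_xA_i)^2]\le\frac{2n_i}{n_i-1}\cdot\frac1{16}\le\frac14,\qquad\mathbb E\|A_i\|_{HS}^2\le\frac14.$$

Under $H_0$, let $F$ be the common contaminant. Then $\Pi_i(F)d_i=0$ for all $i$, so $\mathbb E\widehat Q(F)^2\le k/4$. Since $W\le\widehat Q(F)$, Chebyshev's inequality proves i).

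In general, (11) gives $\mathbb E\|\xi_i\|^4\le1$. Proposition 2 then yields
$$\widehat Q(F)\ge\tfrac12\sum_iq_i(F)-Z\quad\text{for all }F,\qquad\mathbb EZ\le C\sqrt k. \tag{13}$$
If $\Delta^2\ge2\sqrt{k/\alpha}$ and the test does not reject, then $Z\ge\Delta^2/4$. Markov's inequality proves ii). ∎

### A.5 Proof of Theorem 4

By **(S)**, there are $z_0<\dots<z_4$ with $H([z_{l-1},z_l))>0$ for each $l$. Let $F_0$ be uniform on these five points, and let $V$ be the four-dimensional span of the indicators of these intervals. Each $h\in V$ is the distribution function of a signed measure of total mass zero, and $|dh/dF_0|\le\kappa\|h\|$ for some $\kappa=\kappa(H)$. Choose orthonormal $h_1,h_2\in V$ that are orthogonal to $F_0-G_1$ and $F_0-G_2$.

The null laws are $L_i^0=(G_i+F_0)/2$. For independent $\zeta_i\in V$ with $\|\zeta_i\|\le t\le1/(2\kappa)$, consider
$$p_i=\tfrac12,\qquad F_i=F_0+2\zeta_i/\sqrt{n_i},\qquad L_i=L_i^0+\zeta_i/\sqrt{n_i}.$$
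Each $F_i$ is a cdf. Let $\zeta_i'$ be an independent copy of $\zeta_i$, and put
$$s_i=\int\frac{d\zeta_i}{dL_i^0}\frac{d\zeta_i'}{dL_i^0}\,dL_i^0.$$
Since $F_0\le2L_i^0$ as measures, $|s_i|\le4\kappa^2t^2\le1$. The likelihood ratio $\mathcal L$ of the mixture over the $\zeta_i$ satisfies
$$\mathbb E_0\mathcal L^2=\prod_i\mathbb E(1+s_i/n_i)^{n_i}\le\prod_i\mathbb Ee^{s_i}, \tag{14}$$
and the total variation distance is at most $\frac12(\mathbb E_0\mathcal L^2-1)^{1/2}$.

*Large $k$.* Take $\zeta_i$ uniform on $\{\pm th_1,\pm th_2\}$. Then $s_i$ is symmetric, so (14) is at most $\exp(8k\kappa^4t^4)$. The total variation is at most $\delta$ if $t^2=c'/\sqrt k$ with $c'=c'(\delta,\kappa)$ small enough.

Put $d_i=\sqrt{n_i}(L_i^0-G_i)$, $\Sigma=\frac{t^2}2(h_1\otimes h_1+h_2\otimes h_2)$ and $A_i=\zeta_i\otimes\zeta_i-\Sigma$. Writing $\Pi_i=\Pi_i(F)$, we have
$$q_i(F)=\|\Pi_id_i\|^2+2\langle\Pi_id_i,\zeta_i\rangle+\operatorname{tr}(\Pi_iA_i)+\operatorname{tr}(\Pi_i\Sigma),$$
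and $\operatorname{tr}(\Pi_i\Sigma)\ge t^2/2$. Proposition 2, now applied to the prior, gives $\Delta^2\ge kt^2/2-Z$ with $\mathbb EZ\le Ct^2\sqrt k$. Thus $\Delta^2\ge c'\sqrt k/4$ with prior probability at least $1-C/\sqrt k$. This is at least $1-\delta$ for $k\ge k_0(\delta)$.

*The case $k<k_0$.* Take $\zeta_1=th_1$, $\zeta_2=th_2$, and $\zeta_i=0$ for $i>2$. Then (14) is at most $\exp(8\kappa^2t^2)$, so a small constant $t=t(\delta,\kappa)$ makes the total variation at most $\delta$. Lemma 1, with $P$ the projector onto $\operatorname{span}(h_1,h_2)$, gives $\Delta^2\ge t^2\ge t^2\sqrt{k/k_0}$. ∎

### A.6 Proof of Corollary 5

In case i), the projections of $F_i-G_i$ and $F_j-G_j$ onto $(G_i-G_j)^\perp$ are linearly independent. Hence $\Delta^2\ge\lambda_{ij}\ge c\min(n_i,n_j)$ for some $c>0$. In case ii), summing Lemma 1 over the disjoint pairs gives $\Delta^2\ge cs_k$. Theorem 3 applies in both cases.

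For iii), let $P=\Pi_{G_1-G_3}$. The vectors $y=P(F-G_1)$ and $y'=P(F'-F)$ are linearly independent, and the vectors of Lemma 1 are $\sqrt n\,p_1y$ and $\sqrt n\,p_3(y+t_ny')$. Their Gram matrix has determinant of order $n^2t_n^2$ and trace of order $n$. Thus $\Delta^2\ge cnt_n^2\to\infty$.

On the other hand, evaluating the criterion defining $T_{i,j}$ at the true weights gives $T_{i,j}=O_P(1+nt_n^2)=o_P(n^\varepsilon)$ for every pair. Hence $\mathbb P(S(n)=1)\to1$. ∎

### A.7 Proof of Theorem 6 i)

When working with a single sample such that $m_i\ge1$, we drop the index $i$ and put $\zeta_l=\sqrt b(\widehat L_l-L)$ for $0\le l\le2m$. These vectors are independent. The bounds (11) apply to $\zeta_1,\dots,\zeta_{2m}$ and to $\sqrt{2m}\,\zeta_0$.

*Step 1: uniform fluctuations.* Let
$$Z_*=\sup_F\Big|\sum_iw_i\big(\Psi_i(F)-\mathbb E\Psi_i(F)\big)\Big|,\qquad\bar m=\max_im_i.$$
We claim that, for a universal constant $C_2\ge e$ not depending on $c_0$,
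$$\mathbb EZ_*\le C_2^{\bar m}\sqrt k. \tag{15}$$
We may assume $\bar m\ge1$ and treat the two endpoints separately. Put $z=\sqrt b(\widehat L_0-J)$ and $y_l=\zeta_l-\zeta_0$. Expression (9) equals
$$\frac14\chi(r)\prod_{l=1}^{2m}\big(rx_0+\|y_l\|x_l-a_{m,l}\big),$$
where $r=\|z\|\wedge3$, $x_0=\langle u(z),v\rangle$ and $x_l=\langle u(y_l),v\rangle$.

On $[0,3]\times[-1,1]^{2m+1}$, this function is bounded by $B=\prod_l(7+\|y_l\|)$ and is $mB$-Lipschitz in each variable. Each $x_l$ equals $\sin(\pi t/2)$ for an elementary function $t$ of $F$. Likewise, $r=\tan\min(\pi t/2,\arctan3)$ for an elementary $t$. Given the data, (9) is therefore a $\Lambda$-Lipschitz function of $2m+2$ elementary functions, with $\Lambda=Cm^2B$.

We have $7+\|y_l\|\le7(1+\|\zeta_l\|)(1+\|\zeta_0\|)$ and $(1+\|\zeta_0\|)^{4m}\le e^{2m+2m\|\zeta_0\|^2}$. Independence and (11) then give $\mathbb EB^2\le C^m$.

Theorem 3 of Maurer (2016) states the following. If $s$ ranges over a countable set and $\psi_i(s)-\psi_i(s')\le|\phi_i(s)-\phi_i(s')|$, with $\phi_i$ taking values in $\ell_2$, then
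$$\mathbb E\sup_s\sum_i\epsilon_i\psi_i(s)\le\sqrt2\,\mathbb E\sup_s\sum_{i,l}\epsilon_{il}\phi_i(s)_l.$$
Let $X(F)$ be the contribution of one endpoint to the centred sum in $Z_*$. We symmetrize, apply this inequality given the data, and use Lemma 9 for each $l$. Since $w_i\le1$,
$$\mathbb E\sup_F(\pm X(F))\le C\bar m\Big(\sum_i\mathbb E\Lambda_i^2\Big)^{1/2}\le C^{\bar m}\sqrt k.$$
For a fixed $F'$, the variable $X(F')$ is centred and $\mathbb E|X(F')|\le C^{\bar m}\sqrt k$. Also
$$\sup|X|\le|X(F')|+\sup(X-X(F'))+\sup(X(F')-X).$$
Taking expectations proves (15).

We now fix $c_0=1/(4\log C_2)$. Since $R\ge k/\log^3(ek)$, both $\sqrt k$ and $\mathbb EZ_*\le k^{3/4}$ are at most $CR$.

*Step 2: the level.* Put $\tau_i=\sqrt{m_i}/2$ and $V_i=(\|\xi_i\|-\tau_i)_+^2$, with $\xi_i$ as in A.4. Then $V_i\le e^{\|\xi_i\|^2-\tau_i^2}$, so $\mathbb EV_i\le\sqrt2e^{-m_i/4}$. It follows that
$$\sum_i(\mathbb EV_i+w_i)\le C\sum_i(1+m_i)^{-3}\le CR.$$

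By independence of the blocks, the expectation of (9), under any law, is
$$P_m(\theta)\,\mathbb E\chi\big(\|\sqrt b(L-J)+\zeta_0\|\big)\ge0,\qquad\theta=\sqrt b\,\langle L-J,v\rangle. \tag{16}$$
Assume $H_0$, and let $F$ be the common contaminant. Then $L\in[G,F]$ and $\theta=\sqrt b\,\|L-J\|$. If $\theta\le4$, we have $P_m(\theta)\le1$. If $\theta>4$, the bound $|\mathsf T_m(x)|\le(2|x|)^m$ for $|x|\ge1$ gives
$$P_m(\theta)\le(\theta-2)^{2m}\le e^{2m(\theta-3)},$$
while the second factor in (16) is at most
$$\mathbb P(\|\zeta_0\|>\theta-3)\le\sqrt2e^{-2m(\theta-3)^2}.$$
So (16) is at most $\sqrt2$ in both cases, and $\mathbb E\Psi_i(F)\le2\sqrt2$. Moreover $\widehat\delta_i(F)\le\|\xi_i\|$. Therefore
$$(W_*)_+\le|\widehat Q(F)|+\sum_iV_i+2\sqrt2\sum_iw_i+Z_*.$$
The right side has expectation at most $C_1R$ for a universal $C_1$. Markov's inequality gives the level.

*Step 3: the power.* We claim that, for every law, every $i$ and every $F$,
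$$\tfrac1{40}q_i^*(F)\le\tfrac12q_i(F)+(\widehat\delta_i(F)-\tau_i)_+^2+V_i+w_i\mathbb E\Psi_i(F). \tag{17}$$
All terms on the right are nonnegative.

Suppose first that $q_i^*>4m_i$. Since $\sqrt{q_i^*}\le\widehat\delta_i+\|\xi_i\|$,
$$\tfrac12\sqrt{q_i^*}\le\sqrt{q_i^*}-2\tau_i\le(\widehat\delta_i-\tau_i)_++\sqrt{V_i}.$$
Squaring gives (17).

Suppose next that $q_i^*\le4m_i$. There is nothing to prove if $m_i=0$ or $q_i^*=q_i$. Otherwise, the projection of $L$ onto the line through $G$ and $F$ lies beyond an endpoint $J$. For this endpoint, $\theta<0$ and
$$q^*=n\|L-J\|^2=q+n\theta^2/b\le q+8m\theta^2.$$
Also $b\|L-J\|^2\le4mb/n\le1$. The second factor in (16) is then at least
$$\mathbb P(\|\zeta_0\|\le1)\ge1-\frac1{8m}\ge\frac78.$$
Since $\mathsf T_m(1+x)\ge1+m^2x$ for $x\ge0$, we have $P_m(\theta)\ge m^4\theta^2/4$. Hence
$$w\,\mathbb E\Psi\ge\tfrac7{32}m\theta^2\ge\tfrac7{256}(q^*-q)\ge\tfrac1{40}(q^*-q),$$
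which proves (17).

Summing (17) and using (13), we obtain
$$W_*\ge\Delta_*^2/40-Z',\qquad Z'=Z+Z_*+\sum_iV_i,\qquad\mathbb EZ'\le CR.$$
If $\Delta_*^2\ge80C_1R/\alpha$ and the test does not reject, then $Z'\ge\Delta_*^2/80$. Markov's inequality concludes the proof. ∎

### A.8 Proof of Theorem 6 ii)

Since $\Delta_*\ge\Delta$ and $R\le k$, Theorem 4 covers any bounded range of $k$. We may therefore assume that $k$ exceeds a constant depending on $\delta$.

*Two laws with equal moments.* For an integer $j\ge1$, let $a=1/(5j^2)$. Map $[-1,1]$ affinely onto $[a,1]$, and let $x_0,\dots,x_j$ be the images of the extremal points of $\mathsf T_j$. Lagrange interpolation gives numbers $\ell_l$ such that $P(-a)=\sum_l\ell_lP(x_l)$ for every polynomial $P$ of degree at most $j$. The $\ell_l$ sum to one and alternate in sign, so
$$\sum_l|\ell_l|=\mathsf T_j\Big(1+\frac{4a}{1-a}\Big)\le\mathsf T_j(1+j^{-2})\le\cosh\sqrt2<3.$$
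Put $s=1+\sum_l\ell_l^+\le3$. With $\delta_x$ the point mass at $x$, define
$$\nu_0=\frac1s\Big(\delta_a+\sum_l\ell_l^+\delta_{x_l}\Big),\qquad\nu_1=\frac1s\Big(\delta_a+\delta_{-a}+\sum_l\ell_l^-\delta_{x_l}\Big).$$
These are probability measures with the same moments up to order $j$. Attach to a draw from $\nu_1$ the label $\sigma=1$, $-1$ or $0$, according to which of the three terms produced it. Then $\sigma$ is symmetric and $\mathbb E|\sigma|\ge2/3$.

*The priors.* For sample $i$, take $j_i=n_i\wedge\lceil\log(ek)\rceil$, $a_i=1/(5j_i^2)$ and $M_i=\eta\sqrt{j_i/(e^5n_i)}$. With $F_0$ as in **(O)**, put
$$L_i=G_i+\mu_i(F_0-G_i).$$
The $\mu_i/M_i$ are drawn independently, from $\nu_0$ under the first prior and from $\nu_1$ under the second, in each case with $j=j_i$.

A positive $\mu_i$ corresponds to $p_i=\mu_i$ and $F_i=F_0$, so the first prior is supported on $H_0$. A negative $\mu_i$ corresponds to $p_i=|\mu_i|/\eta<1$ and $F_i=(1+\eta)G_i-\eta F_0$, which is a cdf by **(O)**.

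*Total variation.* Drop the index $i$, and let $g=dF_0/dG-1$. Then $\int g\,dG=0$ and $\int g^2dG\le1/\eta$. The density of the sample with respect to $G^{\otimes n}$ is
$$\prod_{r=1}^n(1+\mu g(X_r))=\sum_{l=0}^n\mu^lE_l,$$
where $E_l$ is the $l$th elementary symmetric polynomial in the $g(X_r)$. The $E_l$ are orthogonal in $L^2(G^{\otimes n})$, with squared norms at most $\binom nl\eta^{-l}$.

If $j=n$, the two mixture densities coincide. Otherwise $j\ge\log k$, and their squared $L^2$ distance is at most
$$4\sum_{l>j}\Big(\frac{enM^2}{\eta l}\Big)^l\le4\sum_{l>j}e^{-4l}\le k^{-4}.$$
The total variation between the two laws of the full data is therefore at most $k\cdot k^{-2}$, which is at most $\delta$ for large $k$.

*Separation.* If $\sigma_i\ne0$, then
$$n_i\|L_i-G_i\|^2\ge n_ia_i^2M_i^2\eta^2=\frac{\eta^4}{25e^5j_i^3}=:r_i.$$
Let $t_i(F)=\frac2\pi\arcsin\langle u(F_0-G_i),u_i(F)\rangle$, which is elementary. The segment $[G_i,F]$ is contained in $G_i+\mathbb R_+u_i(F)$. Hence, for $\sigma_i\ne0$,
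$$q_i^*(F)\ge r_i\Big(1-\big[\sin(\pi\sigma_it_i(F)/2)\big]_+^2\Big).$$
For $|t|\le1$ we have $1-[\sin(\pi t/2)]_+^2\ge(1-2t)/3$. This is clear for $t\le0$, and it follows from $\cos(\pi t/2)\ge1-t$ for $t\ge0$. Therefore
$$\Delta_*^2\ge\frac13\sum_ir_i|\sigma_i|-\frac23\sup_F\Big|\sum_ir_i\sigma_it_i(F)\Big|.$$

The first term has mean at least $\frac29\sum_ir_i$ and variance at most $\sum_ir_i^2$. By Lemma 9, applied given the $|\sigma_i|$, the supremum has mean at most $C(\sum_ir_i^2)^{1/2}$. Finally,
$$\frac{(\sum_ir_i^2)^{1/2}}{\sum_ir_i}\le\frac{\lceil\log(ek)\rceil^3}{\sqrt k}\longrightarrow0.$$
For large $k$, the second prior thus gives probability at least $1-\delta$ to the event $\Delta_*^2\ge\frac19\sum_ir_i$. Since $\sum_ir_i\ge\eta^4R/C$, the result follows. ∎

### A.9 Proof of Proposition 7

By (11) and a union bound, $\max_{i\le K}\|\xi_i\|\le\tau$ with probability at least $1-\alpha$. The distance to a set is $1$-Lipschitz, so on this event $|\widehat\Delta_*(i,j)-\Delta_*(i,j)|\le\sqrt2\,\tau$ for all pairs. Pairs in the same cluster have $\Delta_*(i,j)=0$ and are joined. Pairs with $\Delta_*(i,j)>2\sqrt2\,\tau$ are not. ∎
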